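# Asynchronous Nonconvex Variance Reduction: The Optimal Rate for Every Delay Sequence, Down to Nearly Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

How much do delays slow down nonconvex finite-sum optimization, and can an algorithm avoid the slowdown by exploiting a moderate dimension? To every sequence of $K$ delays we attach a number $M$, its capacity, defined by a shortest-path formula. We prove that the minimax squared gradient norm is $\Theta(L\Delta/M)$, with universal constants, as soon as the dimension is of order $\log(n+K)\log\log(n+K)$, where $n$ is the number of components. The lower bound holds for individually smooth components and all randomized algorithms. The dimension requirement is sharp up to the $\log\log$ factor. In particular, the $\sqrt n/\epsilon$ barrier for finite sums is already present in nearly logarithmic dimension, and in dimension $d$ even $\exp(cd/\log d)$ parallel queries cannot improve the order of the number of rounds used by gradient descent. The upper bound comes from a multiscale variant of SVRG built on second differences of gradients. It is optimal when the delays are known, and after initialization it loses $O(\sqrt{\log n})$ when they are not.

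## Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

in which every $\nabla f_i$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. No convexity is assumed. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$.

Fang and Lin (2017) analysed an asynchronous version of Stochastic Variance Reduced Gradient (SVRG) for this problem. With delays at most $\tau$, it needs $O(n^{2/3}/\epsilon)$ component gradients if $\tau\le n^{1/3}$, and $O(n^{2/3}\tau^{1/3}/\epsilon)$ in general. Their second bound puts no restriction on $\tau$, and neither bound involves $d$. This suggests two questions. What is the best possible rate when nothing is assumed about the delays? And is the dimension really irrelevant?

The second question is not a technicality. The lower bounds of Carmon et al. (2020), Zhou et al. (2025) and Peng, Tang, and Jia (2026) spend new coordinates on every stage of a hard instance, so their dimension grows polynomially with $1/\epsilon$. They leave room for faster methods in moderate dimension. In nonsmooth convex optimization, parallel queries do reduce the number of rounds in that regime (Bubeck et al. 2019).

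**The model.** Computation consists of $K$ *jobs*, numbered in order of return. Time $k$ is the moment just after job $k$ returns. Job $k$ has a delay $\tau_k\in\{0,\dots,k-1\}$ and is issued at time $j(k)=k-1-\tau_k$. Using the answers to jobs $1,\dots,j(k)$ and its own randomness, the algorithm gives the job one index $i$ and at most three points. The job returns $f_i$ and $\nabla f_i$ at those points. The output $\hat x$ is chosen at time $K$. Idle jobs count towards $K$. The delays are arbitrary, but they do not depend on the algorithm's random choices.

**The capacity.** For an interval $I$ of times, let

$$N(I)=\#\{k:\ j(k)\in I,\ k\in I\}$$

count the jobs that are both issued and returned in $I$. For an interval $J$, define

$$\operatorname{cap}(J)=\min\sum_{r}\sqrt{1+N(I_r)},\tag{2}$$

where the minimum is over partitions of $J$ into intervals $I_r$ with $N(I_r)\le n/2$. Put $M=\operatorname{cap}([n,K])$ if $K\ge n$, and $M=1$ otherwise. Put $\bar K=n+K+16$. The letters $c$ and $C$ denote positive universal constants.

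Our main result is that, for every delay sequence and every $d\ge C\log\bar K\log\log\bar K$,

$$\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_n}\ \mathbb E\|\nabla f(\hat x)\|^2=\Theta\!\left(\frac{L\Delta}{M}\right).\tag{3}$$

Table 1 compares this with earlier bounds. The contributions are as follows.

- We prove the lower bound in (3) with an instance that reuses its coordinates like a binary counter. We also show that (3) can fail when $d=o(\log K)$.
- We design Multiscale SVRG (MSVRG), which attains (3) without logarithmic loss. A second scheme needs no knowledge of the delays.
- We derive the resulting limits on linear speedup. They are $\Theta(\sqrt n)$ cores under constant delays and $\Theta(n)$ cores under exponential job times.

Table 1: Bounds for reaching accuracy $\epsilon$, with $L\Delta=1$ and the additive term $n$ omitted.

| | Source | Delays | Bound | Dimension |
|---|---|---|---|---|
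| Upper | Fang and Lin (2017) | at most $\tau$ | $O(n^{2/3}\tau^{1/3}/\epsilon)$ gradients | any |
| | Jiang, Yu, and Li (2026) | at most $\tau$ | $O((\sqrt n+\tau)/\epsilon)$ gradients | any |
| | Theorem 1 | any sequence | capacity $O(1/\epsilon)$ | any |
| Lower | Zhou et al. (2025) | parallel rounds, $n=1$ | $\Omega(1/\epsilon)$ rounds | polynomial |
| | Peng, Tang, and Jia (2026) | none | $\Omega(\sqrt n/\epsilon)$ gradients | polynomial |
| | Theorem 3 | any sequence | capacity $\Omega(1/\epsilon)$ | $O(\log\bar K\log\log\bar K)$ |

## Related Work

### Asynchronous Parallel Algorithms

Lock-free SGD was analysed by Niu et al. (2011), and for nonconvex problems by Lian et al. (2015). Later guarantees replace the maximum delay by the number of workers (Koloskova, Stich, and Jaggi 2022; Mishchenko et al. 2022) or by a quantile of the delays (Attia, Gaash, and Koren 2024). Tyurin (2025) treats time-varying speeds under bounded variance. Our model is a finite-sum version of the delay graphs of Woodworth et al. (2018).

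For finite sums, Freya PAGE (Tyurin, Gruntkowska, and Richtárik 2024) handles workers of different speeds. With at most $\sqrt n$ workers, it is optimal among zero-respecting methods that sample uniformly. Jiang, Yu, and Li (2026) obtain an additive dependence on the maximum delay and allow snapshots to be computed in the background.

### VR Methods

Variance reduction (VR) by SVRG costs $O(n^{2/3}/\epsilon)$ gradients (Reddi et al. 2016; Allen-Zhu and Hazan 2016). Recursive estimators reduce this to $O(\sqrt n/\epsilon)$ (Fang et al. 2018; Li et al. 2021). We take the idea of a hierarchy of snapshots from Zhou, Xu, and Gu (2018). Our levels run concurrently and estimate second differences. The inequality that controls them is a discrete relative of the square-function estimate of Dorronsoro (1985).

### Lower Bounds

Chains of monotone gates come from Carmon et al. (2020). Zhou et al. (2025) treat parallel rounds. Peng, Tang, and Jia (2026) prove the serial $\Omega(n+\sqrt n/\epsilon)$ bound under individual smoothness, and list fixed ambient dimension as an open direction. We use a Gaussian form of their idea of giving each component a weak copy of a hidden direction. Constant dimension is studied by Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). Reusing space across recursive calls is classical (Savitch 1970). The difficulty here is to do it at constant cost in both smoothness and function gap.

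## Our Algorithms

An SVRG snapshot stays useful long after it was taken. MSVRG exploits this at every scale: a batch of $4^\ell$ samples is given $2^\ell$ steps in which to return.

Let $x_t=0$ for $t\le0$, and write $g_t=\nabla f(x_t)$. Fix a top level $H\ge0$. For $0\le\ell\le H$, $s\ge0$ and $q=2^\ell$, *task* $(\ell,s)$ is released when $x_{sq}$ is formed. It is due just before $x_{(s+1)q}$ is formed.

Task $(H,s)$ computes $g_{sq}$ exactly. For $\ell<H$, task $(\ell,s)$ computes the average $\hat\delta^\ell_s$ of

$$\nabla f_i(x_{sq})-2\nabla f_i(x_{(s-1)q})+\nabla f_i(x_{(s-2)q})\tag{4}$$

over $4^\ell$ fresh independent uniform indices $i$. We have $\hat\delta^\ell_0=0$, and we set $\hat\delta^\ell_s=0$ for $s<0$.

At step $t$ and level $\ell$, put $m=\lfloor t/q\rfloor$ and $\alpha=(t-1)/q-m+2\in[1,3)$. Define

$$p^\ell_t=g_{(m-1)q}+(\alpha-1)\big(g_{(m-1)q}-g_{(m-2)q}\big),$$

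$$\hat c^\ell_t=\begin{cases}\alpha\big(\hat\delta^\ell_{m-1}+\tfrac12\hat\delta^\ell_{m-2}\big),&m\text{ even},\\[2pt] \alpha\,\hat\delta^\ell_{m-1}+(\alpha+1)\big(\hat\delta^\ell_{m-2}+\tfrac12\hat\delta^\ell_{m-3}\big),&m\text{ odd}.\end{cases}$$

The gradient estimator is

$$v_t=p^H_t+\sum_{\ell<H}\hat c^\ell_t.\tag{5}$$

It uses only $g_0$ and tasks due by step $t$, and it requires $O(H+1)$ stored vectors.

**Algorithm 1** MSVRG

> **Input** top level $H$, step size $\gamma$, number of steps $T$.
> Compute $g_0$ and release the tasks $(\ell,0)$.
> **for** $t=1$ **to** $T$ **do**
> &emsp;Wait for the tasks due at step $t$.
> &emsp;Set $x_t=x_{t-1}-\gamma v_t$.
> &emsp;Release $(\ell,t/2^\ell)$ for each $\ell\le H$ with $2^\ell\mid t$.
> **end for**
> **Output** $\hat x$ uniform among $x_0,\dots,x_{T-1}$, or $x_0$ if $T=0$.

We give two schemes for assigning jobs to tasks. In both, $k_0$ is the time at which $g_0$ is ready and $k_t$ is the time of step $t$.

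### MSVRG-planned

This scheme knows the delays and uses at most one gradient per job. Take $H=\lceil\log_4n\rceil$. The first $n$ jobs compute $g_0$, so $k_0=n$. Let $k_t$ be the first time $k>k_{t-1}$ at which

$$N([k_{t-2^\ell},k])\ge6\cdot4^\ell\quad\text{for all }\ell\le H\text{ with }2^\ell\mid t.\tag{6}$$

Let $T$ be the last step with $k_T\le K$. The *window* of task $(\ell,s)$ is $[k_{sq},k_{(s+1)q}]$.

Go through the tasks due by step $T$ in order of increasing level. Give each task the at most $3\cdot4^\ell$ jobs that it needs, chosen among unused jobs issued and returned in its window. This is possible by (6). Indeed, the windows are nested dyadically, and lower levels have taken at most $\sum_{\ell'<\ell}2^{\ell-\ell'}\cdot3\cdot4^{\ell'}<3\cdot4^\ell$ of these jobs. If $K<n$, the scheme outputs $x_0$.

### MSVRG-blind

This scheme knows nothing about the delays. Put $\lambda=2+\ln n$ and $H=\lceil\log_4(n\lambda)\rceil\ge1$. Until every index has been returned at $x_0$, each new job evaluates a uniform index there. Afterwards, each new job does the following.

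1. **(Sample)** Draw a level $\ell<H$ with probability $\pi_\ell=(1/H+2^{\ell-H})/4$, and level $H$ with the remaining probability $\pi_H\ge1/2$. Draw a uniform index $i$.
2. **(Read)** Read the iterates of the latest task released at that level.
3. **(Compute)** Return (4) if $\ell<H$, and the single gradient if $\ell=H$.

A task below level $H$ is complete after $4^\ell$ returns. A task at level $H$ is complete when every index has returned. Surplus answers are discarded.

## Convergence Analysis

We start with the error of the estimator, then give the two upper bounds, and finally the lower bound. All proofs appear in the Supplementary Material below.

**Lemma 1.** *For every $H\ge0$ and $T\ge1$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\mathbb E\|v_t-\nabla f(x_{t-1})\|^2\le800L^2\sum_{t=1}^T\mathbb E\|x_t-x_{t-1}\|^2.\tag{7}$$

*With $\gamma=1/(30L)$, its output satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le60L\Delta/T$.*

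The constant in (7) does not grow with $H$. Second differences at different scales measure nearly orthogonal parts of the path, so the levels share one variance budget. Both schemes use $\gamma=1/(30L)$.

**Theorem 1.** *For every $n$, $d$ and delay sequence, MSVRG-planned satisfies*

$$\mathbb E\|\nabla f(\hat x)\|^2\le2400\,L\Delta/M.$$

**Theorem 2.** *Run MSVRG-blind with $T=\lceil60L\Delta/\epsilon\rceil$ on any infinite delay sequence with $j(k)\to\infty$. Then $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$, and*

$$\mathbb E\,k_0\le n\lambda,\qquad\mathbb E\operatorname{cap}([k_0,k_T-1])\le C\sqrt\lambda\,T.$$

These upper bounds use smoothness only in the mean-squared form $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$. The lower bound holds for the smaller class in (1).

**Theorem 3.** *Fix $n$, $L$, $\Delta$ and a delay sequence, and suppose that*

$$d\ge C\log\bar K\log\log\bar K.\tag{8}$$

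*For every randomized algorithm, even one that knows the delays, there is an instance of (1) on $\mathbb R^d$ such that*

$$\mathbb P\big(\|\nabla f(\hat x)\|^2\ge cL\Delta/M\big)\ge1/2.$$

Theorems 1 and 3 give (3). A condition like (8) is necessary.

**Proposition 1.** *Let $n=1$, and let the jobs run in $R$ synchronous rounds of size $P\ge5^d$, so that $j(k)=P\lfloor(k-1)/P\rfloor$. Then $M=R$, and a deterministic algorithm attains*

$$\|\nabla f(\hat x)\|^2\le\frac{25L\Delta}{MP^{1/d}}.$$

Taking $P=R=\sqrt K$ shows that (3) fails for this sequence whenever $d=o(\log K)$.

## Speedup

We now evaluate the capacity for standard systems.

**Corollary 1.** *Suppose that $\tau_k=\min\{\tau,k-1\}$, or that the jobs run in synchronous rounds of size $\tau+1$. For $\epsilon\le cL\Delta$, the optimal number of jobs is*

$$K=\Theta\big(n+(\sqrt n+\tau)L\Delta/\epsilon\big),$$

*provided that (8) holds for this $K$.*

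Upper bounds of this order were known. The new content is that they cannot be improved even in nearly logarithmic dimension. For small $\epsilon$, linear speedup therefore ends at $\tau=\Theta(\sqrt n)$.

The case $\tau=0$ brings the bound of Peng, Tang, and Jia (2026) down to nearly logarithmic dimension. The case $n=1$ shows that, for $d\ge C$, any algorithm making at most $\exp(cd/\log d)$ queries needs $\Omega(L\Delta/\epsilon)$ rounds.

Irregular delays permit much more speedup than constant ones.

**Corollary 2.** *Let $P$ identical cores run jobs back to back, without interruption, with independent exponential job times.*

*(a) If $K\ge2(n+\sqrt P)$, then $M=\Theta\big(K/(\sqrt n+\sqrt P)\big)$ with probability at least $0.9$.*

*(b) With probability at least $0.8$, MSVRG-blind stops within $O\big(n\lambda+\sqrt\lambda(\sqrt n+\sqrt P)T\big)$ jobs.*

A typical delay here is of order $P$, yet the capacity keeps its serial order up to $P=\Theta(n)$. The few quick returns serve the low levels, and the many slow returns serve the high levels.

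## Conclusion

Above a nearly logarithmic dimension, the capacity (2) determines the optimal rate on every delay sequence, and the dimension has no further effect. Two gaps remain: the factor $\log\log\bar K$ in (8), and the factor $\sqrt{\log n}$ for unknown delays. Delays that depend on the sampled indices are outside our model. We have not optimized the constants or tested the method experimentally.

## Supplementary Material

### A. Proof of Lemma 1

**Lemma 2.** *Let $(y_t)_{t\in\mathbb Z}$ be vectors that are constant for $t\le0$ and for $t\ge T$. Put $b^\ell_s=y_{sq}-2y_{(s-1)q}+y_{(s-2)q}$, where $q=2^\ell$. Then*

$$E:=\sum_{\ell\ge0}\sum_s2^{-\ell}\|b^\ell_s\|^2\le32\sum_t\|y_t-y_{t-1}\|^2.$$

*Proof.* The sum $E$ is finite, since each level with $2^\ell\ge T$ has at most two nonzero terms $b^\ell_s$, and these are bounded. Write $E=E_0+E_1$, where $E_0$ collects even $s$ and $E_1$ collects odd $s$.

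The vectors $b^\ell_{2s}/\sqrt{2^{\ell+1}}$ are Haar coefficients of the increments $y_t-y_{t-1}$. Bessel's inequality gives $E_0\le2\sum_t\|y_t-y_{t-1}\|^2$.

Direct expansion gives $2b^\ell_{2s+1}=b^{\ell+1}_{s+1}-b^\ell_{2s+2}-b^\ell_{2s}$. By the triangle inequality, $\sqrt{E_1}\le\sqrt{E/2}+\sqrt{E_0}$. Hence $E_1\le\frac34E+3E_0$, and so $E\le16E_0$. ∎

*Telescoping.* Let $\delta^\ell_s$ be the mean of (4) over all $i$. Let $c^\ell_t$ be $\hat c^\ell_t$ with $\delta$ in place of $\hat\delta$.

Fix $\ell$. Let $A_s(z)$ be the affine function equal to $g_{zq}$ at $z=s-1$ and $z=s$. Let $A'_s(z)$ be the one equal to $g_{zq}$ at $z=s-2$ and $z=s$. Then

$$A_s(z)-A_{s-1}(z)=(z-s+1)\delta^\ell_s,\qquad A_s(z)-A'_s(z)=\tfrac12(z-s)\delta^\ell_s.$$

At $z=(t-1)/q$ we have $p^\ell_t=A_{m-1}(z)$. Also, $p^{\ell+1}_t$ equals $A'_{m-2}(z)$ for even $m$ and $A'_{m-3}(z)$ for odd $m$. Therefore $p^\ell_t-p^{\ell+1}_t=c^\ell_t$. Since $p^0_t=g_{t-1}$,

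$$v_t-g_{t-1}=\sum_{\ell<H}(\hat c^\ell_t-c^\ell_t).$$

*Variance.* Order the tasks by release. The points of a task depend only on earlier tasks, and its indices are fresh. The errors $\hat\delta^\ell_s-\delta^\ell_s$ are therefore martingale differences, hence orthogonal.

Each error enters the vectors $v_t$ with deterministic coefficients. Their squares, summed over $t$, total at most $(9+16)2^\ell$ for odd $s$ and $(9+\frac94+4)2^\ell$ for even $s$. Let $b^\ell_s(i)$ denote (4). The left side of (7) is then at most

$$25\sum_{\ell<H}\ \sum_{s:\,(s+1)2^\ell\le T}2^\ell\,4^{-\ell}\,\frac1n\sum_i\mathbb E\|b^\ell_s(i)\|^2.$$

Lemma 2 with $y_t=\nabla f_i(x_{\min(t,T)})$, followed by smoothness, gives (7).

*Descent.* Smoothness of $f$ gives

$$f(x_t)\le f(x_{t-1})-\tfrac\gamma2\|g_{t-1}\|^2-\tfrac\gamma2(1-L\gamma)\|v_t\|^2+\tfrac\gamma2\|v_t-g_{t-1}\|^2.$$

For $\gamma=1/(30L)$ we have $800L^2\gamma^2\le1-L\gamma$. Summing and using (7) yields $\sum_{t=1}^T\mathbb E\|g_{t-1}\|^2\le60L\Delta$. ∎

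### B. Proofs of Theorems 1 and 2

Capacity is monotone under inclusion and subadditive under concatenation. Put $\Phi(X)=\sqrt X+X\sqrt{2/n}$.

**Lemma 3.** *Every interval $I$ satisfies $\operatorname{cap}(I)\le\Phi(1+N(I))$.*

*Proof.* Cut $I$ greedily from the left into maximal pieces $I_1,\dots,I_p$ with $N(I_r)\le n/2$. For $r<p$, extend $I_r$ by one time. The extended piece contains more than $n/2$ jobs, and at least $N(I_r)+1$ jobs, all issued in $I_r$. Thus $p\le1+2N(I)/n$ and $\sum_r(1+N(I_r))\le1+N(I)$. Cauchy–Schwarz finishes the proof. ∎

**Proof of Theorem 1.** Smoothness gives $\|g_0\|^2\le2L\Delta$, which settles the case $K<n$. Otherwise set $k_{T+1}=K+1$.

For each $1\le t\le T+1$, condition (6) fails at $k=k_t-1$ for some $\ell$ with $2^\ell\mid t$. Since $2^\ell<2\sqrt n$, Lemma 3 gives

$$\operatorname{cap}([k_{t-2^\ell},k_t-1])\le\Phi(6\cdot4^\ell)\le20\cdot2^\ell.$$

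Start at $t=T+1$ and repeatedly replace $t$ by $t-2^\ell$ until it reaches $0$. The resulting intervals partition $[n,K]$, so $M\le20(T+1)$. Now apply Lemma 1, or the bound on $\|g_0\|$ if $T=0$. ∎

**Proof of Theorem 2.** Give each job, in advance, a level and two independent uniform indices. The first index is used if the job serves a full gradient, and the second otherwise. The times $k_t$ and the assignment of jobs to tasks depend only on the levels and the first indices. Conditionally on these, the run is Algorithm 1, so Lemma 1 gives the accuracy. The bound on $\mathbb Ek_0$ is the coupon collector's bound.

For task $(\ell,s)$, list the jobs issued at or after time $k_{sq}$ in order of return. Let $X$ be the position of the job that completes the task. The draws of these jobs are independent of $k_{sq}$, because the event $k_{sq}=k$ depends only on jobs $1,\dots,k$. Until completion, every listed job of level $\ell$ serves this task. Write $\bar X=\mathbb EX$.

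- For $\ell<H$, $X$ is a sum of $4^\ell$ independent geometric variables. Hence $\bar X=4^\ell/\pi_\ell\le4\min\{H4^\ell,2^{\ell+H}\}$ and $\mathbb E|X-\bar X|/\bar X\le2^{-\ell}$.
- For $\ell=H$, we have $\bar X\le2n\lambda$ and $\mathbb E|X-\bar X|/\bar X\le2$.

Since $H=O(\lambda)$ and $4^H=\Theta(n\lambda)$, both cases give $\Phi(\bar X)\le C\sqrt\lambda\,2^\ell$. Also $\Phi(X)\le\Phi(\bar X)(1+|X-\bar X|/\bar X)$.

The level-$0$ task forces $k_t>k_{t-1}$. So some task due at step $t$ completes exactly at time $k_t$, and for that task $1+N([k_{t-2^\ell},k_t-1])=X$. Backtracking from $t=T$ as in the previous proof gives

$$\operatorname{cap}([k_0,k_T-1])\le C\sqrt\lambda\Big(T+\sum_{\text{tasks due by step }T}2^\ell\,\frac{|X-\bar X|}{\bar X}\Big).$$

Level $\ell$ has at most $T2^{-\ell}$ such tasks. The last sum therefore has expectation at most $4T$. ∎

### C. Proof of Theorem 3

The instance is a chain of *links*. To pass a link, the algorithm must move one block of coordinates, called a *register*, to a secret target. The links are arranged on a binary tree, and the two subtrees of a node use the same registers.

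At height $h$, a switch replaces the left subtree by the right one and changes the function by $O(2^h)$. Its width is of order $2^{2h/3}$, so the curvatures $O(2^{-h/3})$ are summable along a branch. Its length is $2^{5h/6}$, so the total length of the switches is linear in the size of the tree. The ratio of width to length falls with $h$, which lets higher switches hide in fewer dimensions.

#### C.1 Hiding one target

Let $w$ be uniform on $\{\pm D^{-1/2}\}^D$, and let $0\le N<n$. Its *shares with tolerance $N$* are

$$w_i=w+\xi_i-\frac1n\sum_{i'}\xi_{i'},\qquad \xi_i\sim\mathcal N(0,\sigma^2I/D)\text{ independent},\qquad\sigma^2=\frac{8Nn}{n-N}.$$

Their mean is exactly $w$.

**Lemma 4.** *Suppose that $u$ is computed from independent randomness and at most $N$ adaptively chosen shares. Then $\mathbb P(\|u-w\|\le1/2)\le e^{-D/8}$.*

*Proof.* The event implies $\langle u/\|u\|,w\rangle\ge\sqrt3/2$. If $u$ is independent of $w$, Hoeffding's inequality bounds its probability by $e^{-3D/8}$. This settles $N=0$.

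Let $N\ge1$. The shares are exchangeable given $w$, so we may assume that $w_1,\dots,w_N$ are the ones observed. In each coordinate they have covariance $\Sigma=(\sigma^2/D)(I-\mathbf 1\mathbf 1^\top/n)$. Compare their law with the centred Gaussian law of the same covariance, under which $u$ is independent of $w$. Under the centred law, the likelihood ratio has second moment

$$\exp\big(\|w\|^2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1\big)=\exp\Big(\frac{DNn}{\sigma^2(n-N)}\Big)=e^{D/8}.$$

Cauchy–Schwarz gives the bound $(e^{D/8}e^{-3D/8})^{1/2}=e^{-D/8}$. ∎

#### C.2 The tree and its links

Let $I_1,\dots,I_p$ be an optimal partition of $[n,K]$ in (2), listed from left to right. Take $p=0$ if $K<n$. Let $2^{h_r}$ be the least power of two that is at least $\sqrt{1+N(I_r)}$.

On the real line, first place $[0,1)$. Then, for $r=1,\dots,p$, place the first dyadic interval of length $2^{h_r}$ to the right of those already placed. All these intervals lie in $[0,1+4M)$. Let $2^{h^*}\le10M$ be the least power of two that is at least $1+4M$, and fill the rest of $[0,2^{h^*})$ with unit intervals.

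The intervals are the leaves of a binary tree, in which a node of length $2^h$ has height $h$. Call $[0,1)$ the *initial leaf* and the other leaves *ordinary*.

Each link has a register, a length $\rho$, a width $\omega$ and a secret $w$. All links are drawn independently.

| Node of height $h$ | Links and their registers | $\rho$ | $\omega$ |
|---|---|---|---|
| initial leaf | exit in $Z$ | $1$ | $1/8$ |
| ordinary leaf | address in $A$, exit in $Y$ | $2^h$ | $2^h/8$ |
| internal node | switch in $S_h$, exit in $E_h$ | $2^{5h/6}$ | $2^{2h/3}/8$ |

The registers $Z,A,Y$ have dimension $D=\lceil C_1\log\bar K\rceil$, and their secrets are uniform on $\{\pm D^{-1/2}\}^D$. The registers $S_h,E_h$ have dimension $\lceil D/h\rceil$, and their secrets are uniform in the unit ball.

The exit of each leaf also has shares. Its tolerance is $n-1$ for the initial leaf, $N(I_r)$ for the leaf placed for $I_r$, and $0$ for the filler leaves.

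Since $M\le\bar K$, there are at most $40\bar K$ links. The total dimension is

$$3D+2\sum_{h=1}^{h^*}\lceil D/h\rceil=O(\log\bar K\log\log\bar K).$$

The instance will not depend on any further coordinates.

Order the links recursively. At an ordinary leaf, the address precedes the exit. At an internal node, the order is: left subtree, switch, right subtree, exit. The exit of the root comes last.

#### C.3 The functions

Fix a smooth nonincreasing $\psi$ with $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,\infty)$. For a link $\mu$ whose register holds $z$, put $r_\mu=\|z-\rho w_\mu\|$. For $R\ge\omega$, let

$$V_R(r)=\psi(r/R)\big(3R-\sqrt{\omega^2+r^2}\big).$$

This function is nonincreasing, takes values in $[0,3R]$, and has slope at most $-1/\sqrt2$ on $[\omega,R]$. The *gate*, *guide* and *well* of the link are

$$\theta_\mu=\psi(r_\mu/\omega),\qquad\varphi_\mu=V_{4\rho}(r_\mu),\qquad\beta_\mu=V_{2\omega}(r_\mu).$$

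The gate and the well vanish when $r_\mu\ge4\omega$. A gate has gradient $O(1/\omega)$ and Hessian $O(1/\omega^2)$. Guides and wells have gradient $O(1)$ and Hessian $O(1/\omega)$. These bounds do not depend on the dimension.

Set

$$\Gamma_0=12,\qquad\Gamma_h=2\Gamma_{h-1}+25\cdot2^{5h/6},\qquad B_h=\Gamma_{h-1}+12\cdot2^{5h/6}.$$

Then $12\cdot2^h\le\Gamma_h\le C2^h$.

Let $F_v=0$ at the initial leaf, and let $F_v=\varphi_a$ at an ordinary leaf with address $a$. Now consider an internal node $v$ of height $h$, with switch $s$ and exit $e$. Let its left and right children $v_0,v_1$ have exits $e_0,e_1$. Define

$$F_v=(1-\theta_s)\big(F_{v_0}+\theta_{e_0}\varphi_s\big)+\theta_s\big(B_h+F_{v_1}+\theta_{e_1}\varphi_e\big)+\beta_s.\tag{9}$$

By induction, $0\le F_v\le\Gamma_h$, and

$$F_{v_0}+\theta_{e_0}\varphi_s\le B_h.\tag{10}$$

The exits of the leaves are guided through their shares. Put $\kappa=1/(4800\|\psi'\|_\infty)$ and

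$$\Psi(u,w)=\psi(\|u\|/3)\big(24+\langle u,w\rangle-\|u\|^2/2\big).$$

This function is affine in $w$, and it lies in $[0,25]$ when $\|w\|\le1$. Write $z_U$ for the content of register $U$. For a leaf $v$ with exit $e$, define

$$Q_{v,i}=\begin{cases}\kappa\big(\langle z_Z,w_{e,i}\rangle-\|z_Z\|^2/2\big),&v\text{ initial},\\[2pt] \kappa\rho\,\theta_a\,\Psi(z_Y/\rho,w_{e,i}),&v\text{ ordinary, with address }a.\end{cases}$$

Its mean $Q_v$ over $i$ is the same expression with $w_e$ in place of $w_{e,i}$. With $\chi(z)=\sqrt{1+\|z\|^2}-1$, the components are

$$f_i=\frac\kappa{16}\chi(z_Y)+\frac14\sum_{U\ne Y,Z}\chi(z_U)-F_{\rm root}-\sum_{\text{leaves }v}Q_{v,i}.\tag{11}$$

Call the random instance *regular* if the following two conditions hold.

- The secrets of any two address links are more than $1/2$ apart.
- Every share at an ordinary leaf has norm at most $9\rho$.

A given pair of addresses violates the first condition with probability at most $e^{-3D/8}$. At an ordinary leaf the tolerance satisfies $N\le n/2$, so $\sigma\le4\sqrt N\le4\rho$. By Gaussian concentration, a given share violates the second condition with probability at most $e^{-D/2}$. Hence the instance is regular except with probability $C\bar K^2e^{-3D/8}$.

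In a regular instance, the address gates have disjoint supports. For equal heights this follows from the first condition. For different heights it holds because each support lies in $\frac34 2^h\le\|z_A\|\le\frac54 2^h$.

#### C.4 Smoothness and gap

**Lemma 5.** *In a regular instance, every $\nabla f_i$ is $C$-Lipschitz, and $f(0)-\inf f\le CM$.*

*Proof.* At a leaf, $F_v$ has gradient and Hessian $O(1)$. At an internal node of height $h$, every gate in (9) has width $\Omega(2^{2h/3})$, and every factor has size $O(2^h)$. The children enter through a convex combination. Therefore

$$\|\nabla F_v\|\le\max_{b\in\{0,1\}}\|\nabla F_{v_b}\|+C2^{h/3},$$

which gives $\|\nabla F_v\|=O(2^{h/3})$. Differentiating again,

$$\|\nabla^2F_v\|\le\max_{b\in\{0,1\}}\|\nabla^2F_{v_b}\|+C\big(2^h2^{-4h/3}+2^{h/3}2^{-2h/3}\big).$$

The increments are $O(2^{-h/3})$, so $\|\nabla^2F_{\rm root}\|=O(1)$.

At an ordinary leaf, $\|\nabla^2Q_{v,i}\|\le C(1+\|w_{e,i}\|)/\rho=O(1)$, and these terms have disjoint supports. The initial term has Hessian norm $\kappa$, whatever its share. The $\chi$ terms act on separate registers and have bounded Hessians. This proves the first claim.

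Finally, $f(0)\le0$ and $f\ge-\Gamma_{h^*}-25\kappa2^{h^*}-\kappa/2\ge-CM$. ∎

#### C.5 No early stationary point

**Lemma 6.** *In a regular instance, $\|\nabla f(x)\|\ge\kappa/48$ whenever the exit $e$ of the root satisfies $r_e>\omega_e$.*

*Proof.* For a link $\mu$ with $r_\mu>0$, let $\partial_\mu$ be the derivative in the unit direction that moves its register straight towards its target. Its gate, guide and well are nondecreasing in this direction.

We always have $|\partial_\mu\chi|\le1$. If $\|z\|\ge3\rho$, then $\rho\ge1$ gives

$$\partial_\mu\chi\le-\frac{\|z\|}{\sqrt{1+\|z\|^2}}\cdot\frac{\|z\|-\rho}{\|z\|+\rho}\le-\frac13.\tag{12}$$

Using the slope of $V_R$ when $r_\mu\le4\rho$, and (12) otherwise, we obtain

$$\partial_\mu(\varphi_\mu-\chi/4)\ge\tfrac1{12}\ \text{ if }r_\mu\ge\omega,\qquad\partial_\mu(\beta_\mu-\chi/4)\ge\tfrac1{12}\ \text{ if }\omega\le r_\mu\le2\omega.\tag{13}$$

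We walk down from the root and maintain two properties of the current node $v$, whose exit we call $e$.

- The exit is not reached: $r_e>\omega_e$.
- Near $x$, we have $F_{\rm root}=F_v+W\theta_e+W'$. Here $W\ge0$, and both $W$ and $W'$ depend only on registers $S_h,E_h$ with $h$ above the height of $v$.

Both hold at the root. If $v$ is internal, there are three cases.

1. Suppose that $\omega_s\le r_s\le2\omega_s$. By (10), $\partial_sF_v\ge\partial_s\beta_s$. Hence $-\partial_sf\ge1/12$ by (13).
2. Suppose that $r_s>2\omega_s$. Near $x$, $F_v=F_{v_0}+\theta_{e_0}\varphi_s+\beta_s$. If $r_{e_0}\le\omega_{e_0}$, then $\theta_{e_0}=1$ and (13) gives $-\partial_sf\ge1/12$. Otherwise move to $v_0$, where both properties hold.
3. Suppose that $r_s<\omega_s$. Near $x$, $F_v=B_h+F_{v_1}+\theta_{e_1}\varphi_e+\beta_s$. If $r_{e_1}\le\omega_{e_1}$, then (13) and $W\ge0$ give $-\partial_ef\ge1/12$. Otherwise move to $v_1$, where both properties hold.

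It remains to treat a walk that reaches a leaf. At the initial leaf, $-\partial_ef\ge\kappa r_e\ge\kappa/8$.

At an ordinary leaf, suppose first that $r_a>\omega_a$. Since the address gates have disjoint supports, the gradient of $\sum_{v'}Q_{v'}$ in register $A$ has norm at most $200\kappa\|\psi'\|_\infty=1/24$. So (13) gives $-\partial_af\ge1/24$.

Suppose instead that $r_a\le\omega_a$. Then $\theta_a=1$, and all other address gates vanish. Put $u=z_Y/\rho$. If $\|u\|\le3$, then $\partial_eQ_v=\kappa\|u-w_e\|\ge\kappa/8$, so $-\partial_ef\ge\kappa/16$. If $\|u\|>3$, then on the support of $\Psi$ both of its factors are nonnegative and nondecreasing in this direction. So $\partial_eQ_v\ge0$, and (12) gives $-\partial_ef\ge\kappa/48$. ∎

#### C.6 The algorithm does not reach the last exit

Let $\mu$ be the exit of a leaf. Define $f_i^{[\mu]}$ by replacing the gates and wells of $\mu$ and of all later links by zero in (11).

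Apart from its gate and well, a link enters (11) only through its guide or its $Q$ term. For every link but the first, that term is multiplied by the gate of the preceding link. For switches and exits this is explicit in the definitions. For an address, note that every ordinary leaf is the leftmost leaf of the right subtree of some node, and the switch of that node is the preceding link. We obtain two facts.

- The function $f_i^{[\mu]}$ depends only on the links before $\mu$ and on the single share $w_{\mu,i}$.
- It agrees with $f_i$ near every point at which $r_\nu>4\omega_\nu$ for all links $\nu\ge\mu$.

Assign a link $\mu(k)$ to each time $k$. For $k<n$ it is the exit of the initial leaf. For $k\in I_r$ it is the exit of the leaf placed for $I_r$. Consider the *ideal run*, in which a job issued at time $k$ is answered from $f_i^{[\mu(k)]}$.

Take a point chosen at time $k$ of the ideal run, either a query or the output. Answers to jobs issued before the current interval depend only on links before $\mu(k)$. If $k\in I_r$, at most $N(I_r)$ other answers have arrived. If $k<n$, at most $n-1$ answers have arrived in total. The point is therefore a function of the algorithm's randomness, the earlier links, and adaptively chosen shares of $\mu(k)$ whose number is within the tolerance.

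We claim that for each $\nu\ge\mu(k)$, this point satisfies

$$\mathbb P(r_\nu\le4\omega_\nu)\le e^{-D/9}.\tag{14}$$

If $\nu$ belongs to a leaf, then $4\omega/\rho=1/2$ and Lemma 4 applies. If $\nu$ belongs to an internal node of height $h$, then the point is independent of $w_\nu$ and $4\omega/\rho\le2^{-h/6}$. Comparing volumes bounds the probability by $(2^{-h/6})^{\lceil D/h\rceil}\le2^{-D/6}\le e^{-D/9}$. This proves (14).

There are at most $3K+1$ points and $40\bar K$ links. For a large universal $C_1$, with probability at least $1/2$ the instance is regular and none of the events in (14) occurs. In that case, induction on time shows that the real run coincides with the ideal run. The output then misses the exit of the root, and Lemma 6 gives $\|\nabla f(\hat x)\|\ge\kappa/48$. By averaging, some fixed regular instance has this property with probability at least $1/2$ over the algorithm's randomness.

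Finally, let $C_2$ be the constant of Lemma 5. Apply the argument to the rescaled components $\zeta f_i(x/\eta)$, where $\zeta=\Delta/(C_2M)$ and $\eta^2=\zeta C_2/L$. They form an instance of (1), and the bound on the squared gradient becomes

$$\frac{\zeta^2}{\eta^2}\Big(\frac\kappa{48}\Big)^2=\Big(\frac{\kappa}{48C_2}\Big)^2\frac{L\Delta}{M}.\qquad∎$$

### D. Proofs of Proposition 1 and the Corollaries

**Proof of Proposition 1.** The intervals $(aP,(a+1)P]$ have $N=0$. For $1\le a<R$, every admissible partition separates $aP$ from $aP+1$. Hence $M=R$.

Put $b=(P^{1/d}-1)/4\ge1$, $\epsilon=5L\Delta/(bR)$ and $\eta=\sqrt\epsilon/L$. In each round, query an $(\eta/2)$-net of the ball of radius $b\eta$ around the current point $x$. Such a net exists with at most $(1+4b)^d=P$ points. Stop if some net point has squared gradient at most $\epsilon$.

Otherwise $\|\nabla f\|\ge\sqrt\epsilon/2$ throughout the ball. The unit-speed steepest descent curve from $x$ then reaches a point $z$ of the ball with $f(z)\le f(x)-b\epsilon/(2L)$. By smoothness, the net point $y$ nearest to $z$ satisfies

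$$f(y)-\frac{\|\nabla f(y)\|^2}{2L}\le f(z)+L\|y-z\|^2\le f(x)-\frac{b\epsilon}{4L}.$$

Choose the net point that minimizes the left side, and take a gradient step of size $1/L$ from it. This lowers $f$ by at least $b\epsilon/(4L)$. Since $R$ such rounds would lower $f$ by more than $\Delta$, the algorithm stops in time. The claim follows from $b\ge P^{1/d}/5$. ∎

**Proof of Corollary 1.** All delays are at most $\tau$. So an interval with $N(I)\le n/2$ satisfies

$$|I|\le N(I)+\tau+1\le(\sqrt n+\tau)\sqrt{1+N(I)}.$$

Thus $M\ge(K-n+1)/(\sqrt n+\tau)$, and Theorem 1 gives the upper bound.

Conversely, Theorem 3 forces $M=\Omega(L\Delta/\epsilon)$. For small $\epsilon/(L\Delta)$, this implies $K\ge n$. Lemma 3 then gives $M\le\Phi(K)\le3K/\sqrt n$. Also, the intervals $(a(\tau+1),(a+1)(\tau+1)]$ have $N=0$, so $M\le1+K/(\tau+1)$. These three facts give the lower bound. ∎

**Proof of Corollary 2.** The cores that return jobs $1,2,\dots$ are independent and uniform. For an interval $I$ of positive times, $N(I)$ is $|I|$ minus the number of distinct cores that return in $I$. Put $b=\sqrt n+\sqrt P$.

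*Upper bound on capacity.* Counting pairs gives $\mathbb EN(I)\le|I|^2/(2P)$. Cutting $[n,K]$ into pieces of length at most $\lfloor\sqrt P\rfloor$ and using Lemma 3 gives $\mathbb EM\le CK/\sqrt P$. Also $M\le3K/\sqrt n$. By Markov's inequality, $M\le CK/b$ with probability at least $0.95$.

*Lower bound on capacity.* Call a dyadic interval of length $m\ge4$ *bad* if its count $N$ is below $y_m=\min\{m^2/P,m\}/16$. If its first half shows at most $m/4$ distinct cores, it is not bad. Otherwise its count dominates a binomial variable of mean at least $m^2/(8P)\ge2y_m$. By Chebyshev's inequality, the interval is bad with probability at most $2/y_m$.

Fix an interval $J$ of positive times and a large constant $a$. The bad dyadic intervals in $J$ of length at least $ab$ have expected total length at most

$$|J|\sum_{m\ge ab}32\,(P/m^2+1/m)\le128|J|/a,$$

where $m$ runs over powers of two. With probability at least $0.95$, their total length is at most $|J|/8$.

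On this event, take an optimal partition of $J$. Each piece $I$ with $|I|\ge4ab$ contains a dyadic interval of length $m\ge|I|/4$. The pieces for which that interval is bad cover at most half of $J$. If it is not bad, then

$$m\le4\sqrt{PN(I)}+16N(I)\le16b\sqrt{N(I)}.$$

So pieces covering at least half of $J$ satisfy $|I|\le Cb\sqrt{1+N(I)}$. Hence $\operatorname{cap}(J)\ge c|J|/b$. Taking $J=[n,K]$ proves (a).

For (b), take $K$ to be a large constant multiple of $n\lambda+\sqrt\lambda\,bT$, and let $J=[\lceil K/2\rceil,K]$. By Theorem 2, Markov's inequality and the bound just proved, with probability at least $0.8$ we have both $k_0\le K/2$ and $\operatorname{cap}([k_0,k_T-1])<\operatorname{cap}(J)$. Monotonicity of capacity then gives $k_T\le K$. ∎
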